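# Recognizing Polynomial-Size Formulations of Weighted Rectangles Partitions

Claude

*Autonomous unpublished manuscript*

The weighted rectangles partitioning (WRP) problem asks for a maximum-weight partition of the $N$ active pixels of a grid into rectangles. For every connected field without holes, we determine up to a polynomial the size of the smallest linear program that describes the partition polytope. This size is $(Ns)^{\Theta(1)}$, where $s$ is the largest value of $\binom{a+b}{a}$ over the active $a\times b$ rectangles. The same holds for any fixed number of holes. For connected fields with $h$ holes, we give a formulation of size $(Ns)^{O(\sqrt{h+1})}$ and an algorithm with this running time. For arbitrary connected fields, the smallest size lies between $2^{\Omega(\tau)}$ and $N^{O(\tau)}$, where $\tau$ is the treewidth of the pixel graph. The lower bounds on the size are unconditional.

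**Keywords** Partition Problem, Rectangles, Integer Programming, Extended Formulation, Treewidth

**Mathematics Subject Classification (2020)** 90C10, 90C05, 90C57, 05B45

## 1 Problem Description

We first fix the setting of the Weighted Rectangles Partitioning problem of Deuker and Friedrich [5]. A *pixel* is a closed unit square of the integer grid. A *field* is a finite set $B$ of pixels, called *active*, and all other pixels of the plane are *inactive*. We write $N=|B|$ and assume $N\ge2$. An $a\times b$ rectangle consists of $a$ rows and $b$ columns of pixels, and it is active if all its pixels are. The set $R$ of active rectangles has at most $N^2$ members.

**Definition 1.** *Given a field $B$ and weights $w:R\to\mathbb R$, the WRP problem is to find a partition of $B$ into active rectangles that has maximum total weight. The partition polytope $P(B)\subseteq\mathbb R^R$ is the convex hull of the incidence vectors of all these partitions.*

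An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set has $P$ as an affine image. Its size is the number of inequalities. The smallest possible size is the *extension complexity* $\operatorname{xc}(P)$.

The *pixel graph* $G(B)$ joins two active pixels if they share a side. We call $B$ connected if $G(B)$ is, and we denote the treewidth of $G(B)$ by $\tau$. A *hole* is a bounded connected component of the union of all inactive pixels, and $h$ is the number of holes. Our main parameter is the following.

**Definition 2.** *The staircase number of $B$ is*
$$s=s(B)=\max\left\{\binom{a+b}{a} : B\text{ contains an active }a\times b\text{ rectangle}\right\}.$$

Thus $s$ is the largest number of monotone lattice paths between opposite corners of an active rectangle. All logarithms are to base two unless indicated otherwise.

### 1.1 Motivation

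The aim of [5] is to describe the fields on which WRP is easy. That paper characterizes the fields whose constraint matrix is balanced, so that the natural linear relaxation is integral. These fields are very thin, since they contain no active $2\times3$ rectangle. Moreover, the failure of one formulation does not show that a field is hard. We therefore ask on which fields *some* linear program of polynomial size describes $P(B)$.

For connected fields with a bounded number of holes, Theorem 1 gives a complete answer:
$$\operatorname{xc}(P(B))=(Ns)^{\Theta(1)}.$$
Up to a polynomial, such a field is as hard as its hardest active rectangle, however its parts are put together. A polynomial-size formulation exists if and only if $a\log(2b/a)=O(\log N)$ for all active $a\times b$ and $b\times a$ rectangles with $a\le b$. In this case WRP can also be solved in polynomial time, for all weights. The relevant quantities can be computed in time linear in the size of the grid.

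For connected fields with arbitrarily many holes, Theorem 2 determines $\log\operatorname{xc}(P(B))$ up to a factor $O(\log N)$ in terms of $\tau$. Treewidth alone cannot give a sharper answer. A $k\times k$ square with a one-row tail of length $2^k$ and a $k\times2^k$ rectangle both have treewidth $k$ and $2^{\Theta(k)}$ pixels. By Theorem 1, their extension complexities are $2^{\Theta(k)}$ and $2^{\Theta(k^2)}$.

### 1.2 Related Problems and Applications

The difficulty of WRP comes from the weights. Minimizing the number of rectangles takes polynomial time [17]. In contrast, tiling a simply connected region with a certain fixed set of rectangles is NP-complete [15], and so is packing a simple polygon with equal squares [2]. The absence of holes is therefore not enough to make WRP easy. For nonnegative weights, WRP is a maximum-weight independent set problem for rectangles. Its linear relaxation was recently shown to have a constant integrality gap, see [18] and the weighted extension cited there. These results concern approximation, whereas we study exact descriptions.

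The closest earlier work relates extension complexity to treewidth. Aboulker et al. [1] determine the extension complexity of the correlation polytopes of graphs in proper minor-closed classes, and Faenza, Muñoz and Pokutta [7] study the limits of treewidth-based formulations more generally. For WRP, the treewidth method gives the upper bound $N^{O(\tau)}$. Its algorithmic part is a case of known results on the tree-independence number [4], and we include a short proof for completeness.

We use several established ideas. Dynamic programs are turned into linear programs as in [12]. Sweeping a rectangular container by staircases is a standard method in packing [11]. The decomposition of a plane graph by a shortest-path forest and its dual is classical, see [6]. Our lower bounds reduce to the correlation polytope [8, 10], through a layout in the style of Marx's grid tiling [13] and through planar crossovers as in [1, 14].

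The main new step is Lemma 3. In every partition of every field, each point on the boundary of a rectangle is joined to the boundary of the field by a walk that can be described with $O(\log s)$ bits.

### 1.3 Structure of this Work

Section 2 constructs the formulations and algorithms. Section 3 proves the lower bounds and combines both directions in Theorems 1 and 2. Section 4 lists what remains open.

## 2 Solving WRP

Throughout this section, $B$ is connected.

### 2.1 IP Formulation and Splitting Systems

The integer program of [5] is
$$\max\Big\{\sum_{r\in R}w_rx_r \;:\; \sum_{r\ni z}x_r=1\ \ \forall z\in B,\quad x\in\{0,1\}^R\Big\}.\tag{1}$$
We replace its constraints by a description of how a partition is assembled.

**Definition 3.** *A splitting system consists of a family $\mathcal D$ of nonempty subsets of $B$ that contains $B$ and all active rectangles, together with a set $\Sigma$ of splits. A split of $X\in\mathcal D$ is a partition of $X$ into at least two members of $\mathcal D$. A partition of $X$ into rectangles is generated if it equals $\{X\}$, or if it is the union of generated partitions of the parts of a split of $X$ in $\Sigma$. The system is complete if every partition of $B$ into rectangles is generated.*

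**Lemma 1.** *Given a complete splitting system, we have $\operatorname{xc}(P(B))\le|R|+|\Sigma|$, and WRP can be solved with a number of operations polynomial in $N+|\mathcal D|+|\Sigma|$.*

*Proof.* Delete all sets that have no generated partition, and all splits that involve them. Let $f(X)$ be the maximum weight of a generated partition of $X$. Then $f(X)$ is the maximum of $w_X$, if $X$ is a rectangle, and of the sums $\sum_{Y\in\sigma}f(Y)$ over the splits $\sigma$ of $X$. This recursion computes the optimum $f(B)$.

Introduce variables $x_r\ge0$ for $r\in R$ and $y_\sigma\ge0$ for $\sigma\in\Sigma$, and write $x_X=0$ if $X$ is not a rectangle. For every $X\in\mathcal D$ impose
$$x_X+\sum_{\sigma\text{ splits }X}y_\sigma-\sum_{\sigma\ni X}y_\sigma=\begin{cases}1&\text{if }X=B,\\0&\text{otherwise.}\end{cases}\tag{2}$$
Every partition of $B$, together with the splits that generate it, gives a solution.

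Conversely, multiply (2) by $f(X)$ and sum over $X$. By the recursion, the coefficient of $y_\sigma$ is nonnegative and that of $x_r$ is at least $w_r$. Hence every solution satisfies $\sum_r w_rx_r\le f(B)$. This holds for all $w$, so the projection to $x$ is exactly $P(B)$. □

### 2.2 Short Walks to the Boundary

Fix a partition $\pi$ of $B$ and call its rectangles *tiles*. Let $Z$ be the set of lattice points that lie on both an active and an inactive pixel. Note that $s\ge2$ and that every side of a tile has length less than $s$.

We define a plane graph $H$, which may have parallel edges. Its vertices are the lattice points on the boundaries of the tiles. Its edges are the unit segments on these boundaries, together with the following *chords*. Consider a side of a tile with lattice points $u_0,\dots,u_\ell$, where $\ell\ge2$, and put $\mu=\lfloor\ell/2\rfloor$. We add the chords
$$u_0u_j\quad(2\le j\le\mu),\qquad u_ju_\ell\quad(\mu\le j\le\ell-2),\qquad u_0u_\ell.$$
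They are drawn without crossings inside the tile, close to the side. In this way each tile is divided into triangles and one quadrilateral, its *core*. We call these triangles and cores *cells*.

The *trace* of an edge $e$ is the horizontal or vertical segment between its ends, and $|e|$ is the length of the trace. The *price* of a walk is the product of the numbers $2|e|$ over its edges. A single edge has price at most $2s\le s^2$. Every vertex on a tile is a corner of that tile or adjacent to one. Hence two vertices on the same tile are joined by at most four edges, and so by a walk of price at most $s^8$.

For the next definition, regard every inactive pixel as an additional $1\times1$ tile. Let $v$ be a lattice point that is not interior to a tile, and let $r$ be the tile that contains the pixel at the lower right of $v$. The *diagonal step to the lower right* leads from $v$ through $r$ to the lower right corner of $r$. It moves by at least one unit in both coordinates. Steps in the other three diagonal directions are defined in the same way.

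**Lemma 2.** *Suppose that $v'$ is reached from a vertex $v$ by diagonal steps in one direction, which pass through tiles of $\pi$ and stay in an $a\times b$ box. Then $H$ contains a walk from $v$ to $v'$ of price at most $\binom{a+b}{a}^6$.*

*Proof.* Consider a step that moves $a_i$ units down and $b_i$ units to the right. It starts on the top or left side of its tile, say on the top side. Its starting point is adjacent to the right end of this side, or it lies in the left half of the side. In the second case we go to the left end and then to the right end, using edges of lengths at most $b_i$ and $2b_i$. We then follow the right side, which has length $a_i$. The price is at most $16(a_ib_i)^2$. The other cases are symmetric.

If there are $k\ge1$ steps, then $k\le\min\{a,b\}$, and therefore $2^k\le\binom{a+b}{a}$. The inequality of arithmetic and geometric means and Vandermonde's identity give
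$$\prod_{i=1}^k a_ib_i\le\Big(\frac ak\Big)^k\Big(\frac bk\Big)^k\le\binom ak\binom bk\le\binom{a+b}{a}.$$
The total price is at most $16^k\prod_i(a_ib_i)^2\le\binom{a+b}{a}^6$. □

A sequence of diagonal steps need not reach $Z$ quickly, since it may follow a long diagonal corridor. In that case we meet it with a second sequence that starts at the boundary.

**Lemma 3.** *Every vertex of $H$ is joined to $Z$ by a walk of price at most $s^{34}$.*

*Proof.* Start at the given vertex $v_0$. Take diagonal steps to the lower right, through tiles $r_1,r_2,\dots$ to points $v_1,v_2,\dots$, as long as the box spanned by $v_0$ and the new point is active. Let $v_k$ be the last point reached. By Lemma 2, each of $v_0,\dots,v_k$ is joined to $v_0$ at price at most $s^6$. If the pixel at the lower right of $v_k$ is inactive, then $v_k\in Z$ and we are done.

Otherwise the next step leads through a tile $r_{k+1}$ of $\pi$ to a point $v_{k+1}$. We have $k\ge1$, because the first box lies in $r_1$. Move a lattice point from $v_k$ to $v_{k+1}$ by unit steps to the right and downwards. Stop at the first point $v^*$ for which the box $Q$ spanned by $v_0$ and $v^*$ contains an inactive pixel.

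The box $Q$ arises from an active $a'\times b'$ rectangle by adding one row or column. Since $a'+b'\le s$, this multiplies the binomial coefficient by at most $(s+1)/2$. So the binomial coefficient of $Q$ is at most $s^2$.

Let $\gamma$ be the polygonal curve through $v_0,\dots,v_k,v^*$. It is monotone, it joins the upper left and lower right corners of $Q$, and it lies in $r_1\cup\dots\cup r_{k+1}$. In particular, it avoids the interior of the inactive pixel. Suppose that this pixel lies above $\gamma$; the other case is symmetric.

Starting at the upper right corner $u_0$ of this pixel, take diagonal steps to the lower left, through tiles $r'_1,r'_2,\dots$ to points $u_1,u_2,\dots$. The tile $r'_1$ is the inactive pixel itself. The polygonal curve through $u_0,u_1,\dots$ can leave $Q$ only through its left or bottom side, so it must meet $\gamma$. Let $j$ be the first index for which the segment $u_{j-1}u_j$ meets $\gamma$. Then $u_0,\dots,u_{j-1}\in Q$, and $r'_j$ intersects some $r_i$ with $i\le k+1$.

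If $r'_j$ is inactive, then $r_i$ has a vertex in $Z$. We reach it from $v_0$ via $v_{i-1}$ at price at most $s^6s^8$.

If $r'_j$ is active, let $j'<j$ be the last index for which $r'_{j'}$ is inactive. Then $u_{j'}\in Z$, and Lemma 2 joins $u_{j'}$ to $u_{j-1}$ at price at most $s^{12}$. The tiles $r_i$ and $r'_j$ have a common vertex $z$. The walk through $v_0,v_{i-1},z,u_{j-1},u_{j'}$ has price at most $s^6s^8s^8s^{12}=s^{34}$. □

### 2.3 Fields with Few Holes

We now define a splitting system that does not depend on $\pi$. A *lattice walk* is a sequence of consecutive horizontal and vertical segments of positive integer length, priced as above.

**Lemma 4.** *At most $3L^3$ lattice walks with a given starting point have price at most $L$.*

*Proof.* We have $4\sum_{\ell\ge1}(2\ell)^{-3}<2/3$. Hence the sum of $\text{price}^{-3}$ over all lattice walks from the point is less than $\sum_{k\ge0}(2/3)^k=3$. □

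Call a unit segment *inner* if it separates two active pixels. For $X\subseteq B$, let $\delta(X)$ be the set of inner segments between $X$ and $B\setminus X$. Since $B$ is connected, $\delta(X)$ determines $X$ up to complementation.

Consider a lattice walk of price at most $s^{70}$ that starts at a corner of an active pixel. The inner segments that it traverses an odd number of times form a *short cut*. By Lemma 4, there are at most $12Ns^{210}$ short cuts.

Put $g=24\sqrt h+32$. Let $\mathcal D$ consist of the active rectangles and of all nonempty $X\subseteq B$ for which $\delta(X)$ is the symmetric difference of at most $g$ short cuts. Let $\Sigma$ consist of all splits into two members of $\mathcal D$. Both families have size $(Ns)^{O(\sqrt{h+1})}$ and can be listed within this time bound.

To prove completeness, fix $\pi$ and its graph $H$. Let $T$ be a shortest-path forest of $H$ with root set $Z$, for the edge lengths $\log(2|e|)$. By Lemma 3, the path in $T$ from any vertex to its root has price at most $s^{34}$.

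Call an edge of $H$ *interior* if it has a cell on both sides. All other edges are unit segments that are not inner. Let $D$ be the plane graph whose nodes are the cells, with one dual edge for each interior edge of $H$ that is not in $T$. Its maximum degree is at most four.

**Lemma 5.** *The set of all cells can be divided recursively into two parts, down to single cells, so that at most $g$ edges of $D$ leave each set that occurs.*

*Proof.* The drawing of $D$ avoids $T$ and all inactive pixels. Consider a bounded face of $D$. An edge on its boundary crosses an edge of $H$, and one end of that edge lies in the face. The path from this end to its root lies in the face too, and so does the component of inactive pixels that contains the root. This component is bounded, so it is a hole. Thus $D$ has at most $h$ bounded faces, that is, its cycle space has dimension at most $h$.

This dimension does not increase under taking minors, and it equals $(k-1)^2$ for the $k\times k$ grid. So $D$ has no $k\times k$ grid minor for $k=\lfloor\sqrt h\rfloor+2$. A planar graph without a $k\times k$ grid minor has treewidth at most $6k-5$ [16]. Hence $D$ has a tree decomposition with bags of size at most $6\sqrt h+8$.

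We may assume that the decomposition is rooted and binary, and that each cell is assigned to a leaf of its own whose bag contains it. For a node of the tree, let $Y$ be the set of cells assigned to the leaves below it. Every edge of $D$ that leaves $Y$ has an end in the bag of that node. There are at most $4(6\sqrt h+8)=g$ such edges. □

**Proposition 1.** *For a connected field, $\operatorname{xc}(P(B))\le(Ns)^{O(\sqrt{h+1})}$, and WRP can be solved with $(Ns)^{O(\sqrt{h+1})}$ operations.*

*Proof.* Let $Y$ be a set of cells from Lemma 5, and let $X(Y)$ be the union of the tiles whose cores belong to $Y$. Let $\partial Y$ be the set of interior edges of $H$ that have a cell of $Y$ on exactly one side. We add edge sets modulo two.

For $e\in\partial Y\setminus T$, let $W_e$ be the walk that consists of $e$ and the root paths of its two ends. There are at most $g$ such edges, and each $W_e$ has price at most $s^{34}s^2s^{34}=s^{70}$. We claim that
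$$\partial Y=\sum_{e\in\partial Y\setminus T}W_e.\tag{3}$$
A vertex outside $Z$ is surrounded by cells, so it has even degree in $\partial Y$. It also has even degree in each $W_e$. The sum of the two sides of (3) is therefore a subset of $T$ with even degree at every vertex other than the roots. Such a subset of a rooted forest is empty, which proves (3).

Now replace every edge by the inner segments of its trace, again modulo two. This turns $\partial Y$ into $\delta(X(Y))$. Indeed, both sets are additive in $Y$, so it suffices to check a single cell. The traces of the sides of a triangle cancel, and the traces of the sides of a core form the boundary of its tile. Omitting edges that are not interior does not affect inner segments.

The same replacement turns each $W_e$ into a short cut. By (3), the set $X(Y)$ is empty or belongs to $\mathcal D$.

The recursion of Lemma 5 starts with $X(Y)=B$ and ends with single tiles or empty sets. After omitting the empty sets, it generates $\pi$. Hence the splitting system is complete, and Lemma 1 applies. □

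Since $\binom{a+b}{a}=\sum_k\binom ak\binom bk\le\sum_k (ab)^k/(k!)^2\le e^{2\sqrt{ab}}$, Proposition 1 in particular solves WRP on connected fields without holes with $2^{O(\sqrt N)}$ operations.

### 2.4 Fields of Small Treewidth

**Proposition 2.** *For a connected field, $\operatorname{xc}(P(B))\le N^{O(\tau)}$, and WRP can be solved with $N^{O(\tau)}$ operations.*

*Proof.* The value of $\tau$ can be computed in time $N^{O(\tau)}$ [3]. Let $\mathcal D$ consist of the active rectangles and of the components that remain when at most $\tau$ active rectangles are deleted from $G(B)$. Allow the split of $X$ into a rectangle $r\subsetneq X$ and the components of $X\setminus r$ whenever these components belong to $\mathcal D$. The system has size $N^{O(\tau)}$.

Given a partition, contract each tile in $G(B)$. The resulting graph has treewidth at most $\tau$, so it has an elimination ordering of width at most $\tau$. In such an ordering, every component of every initial segment has at most $\tau$ neighbors outside it. The pixels of such a component therefore form a member of $\mathcal D$. Removing its last tile leaves components of a shorter initial segment. By induction the partition is generated, and Lemma 1 applies. □

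## 3 Hard Problem Fields

The *correlation polytope* is
$$\operatorname{COR}(n)=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^n\}.$$
Kaibel and Weltge [10] proved that $\operatorname{xc}(\operatorname{COR}(n))\ge1.5^n$.

Suppose that some active rectangles are declared *allowed*. The partitions that use only allowed rectangles are the vertices of a face of $P(B)$. We say that $B$ *encodes* $\operatorname{COR}(n)$ if $\operatorname{COR}(n)$ is an affine image of such a face. Passing to a face or an affine image does not increase the extension complexity. So in this case
$$\operatorname{xc}(P(B))\ge1.5^n,\tag{4}$$
and $B$ also encodes $\operatorname{COR}(n')$ for all $n'\le n$.

### 3.1 Large Active Rectangles

**Lemma 6.** *Let $k,t\ge1$. A field that contains an active $2k\times4^{t+1}k$ rectangle encodes $\operatorname{COR}(kt)$.*

*Proof.* Put $M=4^t$, and identify the *values* $1,\dots,M$ with the pairs $(\alpha,\beta)$ of vectors in $\{0,1\}^t$. We use an active box with rows $1-k,\dots,k$ and columns $1,\dots,2M(2k-1)+1$. Outside this box only single pixels are allowed.

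For $1\le i,j\le k$, the *node* $(i,j)$ owns the rows $i-j$ and $i-j+1$. For each value $\nu$ it owns the even column $2M(i+j-2)+2\nu$, and we allow the vertical domino formed by its two rows and this column. If $i=j$, we allow the domino only for values with $\alpha=\beta$.

The nodes that own a given row have distinct sums $i+j$. Ordered by this sum, they form a path in the $k\times k$ grid graph, and every edge of the grid graph lies on one of these paths. Values of two adjacent nodes are *compatible* if they agree in $\alpha$ when the nodes share $i$, and in $\beta$ when the nodes share $j$. In each row we allow the following *bars* of height one:

(a) the pixels to the left of a column of the first node,

(b) the pixels strictly between the columns of compatible values of two consecutive nodes,

(c) the pixels to the right of a column of the last node.

Bars start and end in odd columns, while dominoes lie in even columns. Scan a row of an allowed partition from left to right. It starts with a bar of type (a), which must be followed by a domino of the first node. The bars that can follow this domino lead to a compatible value of the second node, and so on. Thus every node uses exactly one domino, and the values of adjacent nodes are compatible. Conversely, every such choice of dominoes extends to an allowed partition.

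These choices are exactly those in which node $(i,j)$ has the value $(\xi_i,\xi_j)$, for some $\xi_1,\dots,\xi_k\in\{0,1\}^t$. The product of the $u$-th entry of $\xi_i$ and the $v$-th entry of $\xi_j$ is the sum of the variables of the dominoes of node $(i,j)$ with $\alpha_u=\beta_v=1$. These linear forms map the face onto $\operatorname{COR}(kt)$. □

**Proposition 3.** *Every field encodes $\operatorname{COR}(n)$ for $n=\lfloor(\log s)/150\rfloor$.*

*Proof.* Let an active $a\times b$ rectangle attain $s$. After transposing the field if necessary, $a\le b$.

If $a\ge16$, put $k=\lfloor a/16\rfloor\ge a/32$ and $t=1+\lfloor\log_4(b/a)\rfloor$. Then $2k\le a$ and $4^{t+1}k\le b$, so Lemma 6 applies. Moreover,
$$\log s\le a\log(2eb/a)\le a(2.5+2t)\le144\,kt.$$

If $a<16$, allow all single pixels and the initial parts of one row of the rectangle. This face is a simplex with $b$ vertices, so it maps onto $\operatorname{COR}(n')$ for $n'=\lfloor\log b\rfloor$. Since $s\le(b+1)^{15}\le2^{15(n'+1)}$, we have $n\le n'$. □

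A variant of the construction shows that the exponent in Proposition 1 has the right order in the worst case.

**Proposition 4.** *For every $k\ge1$ there are arbitrarily large connected fields with fewer than $2k^2$ holes and $\operatorname{xc}(P(B))\ge(Ns)^{\Omega(k)}$.*

*Proof.* Take the box of Lemma 6 with $t\ge\max\{1,\log k\}$, and insert a new row between any two consecutive rows. In the new row between the two rows of a node, activate the pixels from the first to the last column of that node. All other new pixels are inactive. Extend the dominoes to $3\times1$ rectangles, and allow single pixels in the new rows. The proof of Lemma 6 shows that this field encodes $\operatorname{COR}(kt)$.

Each of the $2k-1$ new rows contains at most $k-1$ holes. Two consecutive new rows have no active pixel in a common column, because their nodes have sums $i+j$ of different parity. So every active rectangle has at most three rows, and $s\le(N+1)^3$. As $N\le2^{4t+4}$, we get $Ns=2^{O(t)}$, and the claim follows from (4). □

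### 3.2 Large Treewidth

**Proposition 5.** *There is an absolute constant $c>0$ such that every field encodes $\operatorname{COR}(\lfloor c\tau\rfloor)$.*

*Proof.* A *network* is a plane graph with all degrees equal to one or three, in which each end of an edge carries a bit. Each edge is labeled to require its two bits to be equal or to be different. A vertex of degree three is either a *copy vertex*, whose three bits must agree, or a *choice vertex*, exactly one of whose bits must be $1$. Vertices of degree one impose no condition.

*Step 1: A network for $\operatorname{COR}(n)$.* Copy vertices provide fan-out, and labels provide negation. On bits, the equations
$$(1-x)+z+u=1,\qquad(1-y)+z+v=1,\qquad u+v+u'=1$$
are solvable exactly when $z=xy$. They are realized by a $4$-cycle of three choice vertices and one copy vertex for $z$, with one pendant edge for each of $x,z,y,u'$. So networks simulate planar circuits of AND and NOT gates. A crossing of two wires can be replaced by a fixed planar circuit of this kind [14].

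Hence there is a fixed network in a square that passes one bit from left to right, passes another from top to bottom, and carries their product on some edge. A second version also forces the two bits to agree. Arrange $n\times n$ such squares, with the second version on the diagonal, and close the outer edges with vertices of degree one. The vectors $(\xi_i\xi_j)$ read from the valid assignments are exactly the vertices of $\operatorname{COR}(n)$.

*Step 2: Placing the network.* Replace every edge $vv'$ by four new vertices $m,m',p,p'$ and the edges $vp,\ pm,\ pm',\ mm',\ mp',\ m'p',\ p'v'$. For any two of the three edges at $m$, some path from $v$ to $v'$ in this gadget uses both.

The resulting graph has maximum degree three. It is assembled from $n\times n$ plane graphs of bounded size, so it is a minor of a grid of side $O(n)$. By the grid theorem [16] stated in the proof of Lemma 5, it is a minor of $G(B)$ if $n\le c\tau$ and $c$ is small enough. Because its maximum degree is three, $G(B)$ even contains a subdivision of it.

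Among any three neighbors of a pixel, two are opposite. We can therefore choose in each gadget a path that runs straight through the pixel of $m$. The vertices of the network are now pixels, and its edges are disjoint paths of pixels between them. We call these paths, without the vertex pixels, *wires*. Every wire contains three consecutive pixels in a straight line.

*Step 3: The allowed rectangles.* Pixels outside the vertices and wires are allowed only as single pixels. An end pixel of a wire is *taken* if it lies in the same rectangle as the adjacent vertex, and this defines the bit at that end.

At a choice vertex we allow the three dominoes that join it to its wires. At a vertex of degree one we allow the single pixel and the domino that joins it to its wire. At a copy vertex we allow the straight triple through it and the domino that joins it to the remaining wire. At that remaining wire we complement the bit, so that the three bits agree.

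Within a wire we allow the dominoes formed by consecutive pixels. If the wire has an even number of pixels, both ends or neither end must be taken. If the number is odd, exactly one end must be taken.

We can reverse this relation at three consecutive pixels $z_1,z_2,z_3$ in a straight line. Instead of the two dominoes that contain $z_2$, allow the triple $z_1z_2z_3$ and the single pixel $z_2$. The wire then behaves as if $z_2$ were deleted. In this way each wire can be given the relation that its label requires.

The allowed partitions now correspond to the valid assignments of the network. Each bit is an affine function of the incidence vector, so the face maps onto $\operatorname{COR}(n)$. □

### 3.3 Characterization and Recognition

**Theorem 1.** *There are absolute constants $c,C>0$ such that every connected field with $N\ge2$ pixels, $h$ holes and staircase number $s$ satisfies*
$$(Ns)^c\le\operatorname{xc}(P(B))\le(Ns)^{C\sqrt{h+1}}.$$
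*WRP on the field can be solved with $(Ns)^{C\sqrt{h+1}}$ operations for arbitrary weights. In particular, a class of connected fields with a bounded number of holes has extended formulations of size polynomial in $N$ if and only if $s\le N^{O(1)}$ on the class.*

*Proof.* The upper bounds are Proposition 1. A connected field contains at least $N-1$ dominoes. The partition into single pixels and the partitions that consist of one domino and single pixels are affinely independent. So $P(B)$ has dimension at least $N-1$, which gives $\operatorname{xc}(P(B))\ge N\ge2$. Proposition 3 and (4) give $\operatorname{xc}(P(B))\ge\frac23s^{1/300}$. Together these bounds imply the lower bound. □

**Theorem 2.** *There are absolute constants $c,C>0$ such that every connected field with $N\ge2$ pixels and treewidth $\tau$ satisfies*
$$2^{c\tau}\le\operatorname{xc}(P(B))\le N^{C\tau}.$$
*In particular, a class of connected fields has extended formulations of quasi-polynomial size if and only if $\tau\le(\log N)^{O(1)}$ on the class.*

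*Proof.* Combine Propositions 2 and 5 with (4), and use $\operatorname{xc}(P(B))\ge2$ for small $\tau$. □

The criterion of Theorem 1 is easy to test. Let $\omega$ be the maximum of $a\log(2b/a)$ over all active rectangles with side lengths $a\le b$. The standard estimates for binomial coefficients give $\omega/2\le\log s\le3\omega$. For a field given in a $p\times q$ grid, the usual row-by-row stack scan lists all maximal active rectangles in time $O(pq)$, and a graph search counts the holes in the same time. Since $\binom{a+b}{a}$ increases with both $a$ and $b$, evaluating $a\log(2b/a)$ on the maximal rectangles determines $\log s$ up to a constant factor. For the full $p\times q$ field with $p\le q$, Theorem 1 gives extension complexity $2^{\Theta(p\log(2q/p))}$.

The staircase number also limits algorithms that do not use linear programming. Recall that the Exponential Time Hypothesis excludes algorithms with running time $2^{o(n)}$ for maximum independent set in graphs with $n$ vertices [9].

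**Corollary 1.** *Let $B_1,B_2,\dots$ be fields with $s(B_n)\ge2^n$ such that $B_n$ can be generated in time $2^{o(n)}$. Under the Exponential Time Hypothesis, WRP on these fields cannot be solved in time $2^{o(n)}$, and in particular not in polynomial time.*

*Proof.* Maximum independent set in a graph with $n$ vertices is the maximization of a linear function over $\operatorname{COR}(n)$. By Proposition 3, the field $B_{150n}$ encodes $\operatorname{COR}(n)$, and the encoding can be constructed in time polynomial in the size of the field. Pull the objective back to the allowed rectangles, and give all other rectangles a sufficiently negative weight. This yields an equivalent WRP instance in time $2^{o(n)}$. □

## 4 Conclusion and Possible Extensions

For connected fields with a bounded number of holes, the number of pixels and the staircase number determine the size of an optimal linear formulation of WRP up to a polynomial. The same two numbers bound the running time of a dynamic program. Our exponents are large and have not been optimized, so the results classify fields but do not yet give a practical method.

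For fields with an unbounded number of holes, we do not obtain a characterization up to a polynomial. Theorem 2 leaves a factor $\log N$ in the exponent. Proposition 4 shows that thin corridors joined by wide connections can be hard even when $s$ is polynomial in $N$. A parameter that covers all fields would have to account for such connections as well.

Finally, our lower bounds use weights that depend on the position of a rectangle. When the weight depends only on the shape, some cases are easy on all fields, such as minimizing the number of rectangles. A classification of these weight functions remains open.
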